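# Rotations, Keys and Graph Growth in Encrypted Multi-Agent Coordination

Claude

*Autonomous unpublished manuscript*

**Abstract.** A coordinator that keeps the states of $M$ agents in one CKKS ciphertext couples them by cyclic rotations, and each distinct rotation needs a key. We determine what a coordination graph costs when the ciphertext may hold many copies of each state, their placement may vary periodically, and every cycle must update them all. Let $D$ be the largest degree and $b=\lceil\log_2(D+1)\rceil$. Suppose each new state is a sum of nonconstant univariate polynomials of the agent's own state and its neighbours' states. Then $b$ rotations per cycle are necessary and $b+1$ suffice on every graph, with no extra level and $M^{O(b)}$ entries. At bounded degree, $O(1/\varepsilon)$ rotations suffice with $O_\varepsilon(M^{1+\varepsilon})$ entries, while the usual packing needs $\Omega(\log M)$ on almost every cubic graph. For general pairwise polynomial couplings, $R$ rotations per cycle and $K$ keys are possible only if every ball of radius $r$ has at most $(1+Rr/K)^K$ agents. This condition is also sufficient, up to absolute constant factors in $R$ and $K$, with polynomially many entries. The results count operations. The layouts are large, and no practical speed-up is claimed.

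## 1 Introduction

A cloud holds a fleet's states in one encrypted vector and advances them once per cycle. Under CKKS [2], sums and products act entry by entry, so an agent's state reaches a neighbour only through a rotation of the whole vector. Each rotation takes time, and each distinct offset takes an evaluation key.

Damera, Charitidou, Zoulkarni and Baras [1] build such a coordinator for agents with polynomial dynamics. They price a graph by its nonzero cyclic diagonals, at about three rotations per offset. They also record that their fleet fills 128 of 65,536 entries, and that the library uses the space for 512 identical copies. We ask what the graph would cost if the designer could place the copies.

For a single cycle the answer is easy. One places copies of an agent's neighbours side by side and sums them. This leaves one copy of each result, however, and the next cycle needs many. The difficulty is to produce all the copies again, in places where they can be used again, indefinitely.

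Our answer gives each agent one copy for each recent history of a walk that ends at it. The index of the entry encodes that history, and extending the walk changes the index very little. The contributions are the following.

1. **The rotation count to within one** (Section 4). For couplings that are sums of univariate polynomials, every graph costs $b$ or $b+1$ rotations per cycle, given a periodic layout of $M^{O(b)}$ entries. More rotations bring the size close to linear at bounded degree. The library's packing needs $\Omega(\log M)$ rotations on almost every cubic graph, where ours needs three.
2. **An error guarantee** (Section 5). In these layouts, the disagreement that an error causes among copies vanishes after $O(\log M)$ cycles.
3. **The trade-off between rotations and keys** (Section 6). For pairwise polynomial couplings, the sizes of the graph's balls determine the feasible pairs up to absolute constants, with polynomially many entries. A coordinator that repeats one circuit needs $\Theta(\rho)$ rotations, where $\rho$ is the growth exponent of the graph.

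## 2 Related Work

**Rotations on packed ciphertexts.** The diagonal method and its baby-step giant-step form are due to Halevi and Shoup [3, 4]. Mutluergil et al. [5] reorder sparse matrices to reduce the number of diagonals. Gentry, Halevi and Smart [6] realize any permutation with logarithmically many rotations, which gives $O(\log M)$ rotations and levels for every bounded-degree graph. Bkakria et al. [7] count rotations and keys for prefix scans in a model close to ours. Jung et al. [8] alternate two layouts of a controller's state to save rotations. Cheon and Lee [9] allocate precision unevenly among the entries, which is a different use of spare room.

**Redundant simulation.** Meyer auf der Heide [10] showed that one bounded-degree network of size $O(M^{1+\varepsilon})$ simulates all those of size $M$ with constant slowdown, by computing each state in many places. Theorem 4.4 is a counterpart of that result, in which a step may use only a few global shifts. Lower bounds from the growth of balls are standard in this literature [11], and Lemma 4.1 is one of them. Storing a vertex as an earlier vertex followed by a list of edges is the idea of the trajectory codes of Jiang et al. [12], which we borrow. To our knowledge, the count $b+1$ and the sufficiency of the growth condition are new.

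**Growth and dimension.** Levin, and Linial, London and Rabinovich [13], conjectured that a graph of growth exponent $\rho$ is a subgraph of the $\ell_\infty$ grid of dimension $O(\rho)$. Krauthgamer and Lee [14] disproved this and showed that $O(\rho\log\rho)$ is the tight bound. Like them, we work at doubly exponential scales. Corollary 6.3 shows that the conjectured bound holds once a vertex may occupy several points.

## 3 Setting

### 3.1 Agents, graph and coupling

The agents are the vertices of a connected undirected graph with $M\ge2$ vertices and largest degree $D$. The set $N[v]$ consists of $v$ and its neighbours, and $\Gamma(r)$ is the largest size of a ball of radius $r$. Logarithms are binary, and
$$
b=\lceil\log(D+1)\rceil,\qquad \mu=\lceil\log M\rceil,\qquad \rho=\max_{r\ge1}\frac{\log\Gamma(r)}{\log(1+r)} .
$$
Agent $v$ has a scalar state $x_v$. One cycle replaces $x$ by $F(x)$, where
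$$
F_v(x)=\sum_{w\in N[v]}f_{vw}(x_v,x_w)
$$
and the $f_{vw}$ are polynomials of degree at most $d_f$. We assume that $F_v$ does depend on $x_w$ for every $w\in N[v]$. The coupling is *separable* if each $f_{vw}$ is a function of $x_w$ alone. Polynomial agents with linear diffusive coupling are an example.

### 3.2 Coordinator and encrypted computation

A ciphertext is a vector indexed by $\mathbb Z_n$, with $n$ a power of two. A *circuit* uses entrywise sums and products, constant vectors, and rotations $(\mathrm{rot}_s z)[p]=z[p+s]$. Evaluating a polynomial of degree $d_f$ with entry-dependent coefficients takes $d_0=\lceil\log(d_f+1)\rceil$ levels. Arithmetic is exact except in Section 5.

A *layout* labels some entries, called occupied, with agents, and uses every agent at least once. A vector *holds* $x$ if every entry labelled $v$ equals $x_v$. The other entries are arbitrary.

A *realization* is a periodic sequence of layouts and circuits. The circuit of cycle $k$ maps every vector holding $x$ in layout $k$ to a vector holding $F(x)$ in layout $k+1$. The realization has $R$ rotations and $K$ keys if each circuit has at most $R$ rotation gates and at most $K$ distinct offsets occur overall. It is *stationary* if its period is one.

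The coupling here acts on the retained state. This is the case for physically coupled agents, and for a coordinator that predicts with the commands it computed. In [1] the agents upload their applied commands instead, so there the coupled values need not return to a reusable layout. Our layouts depend only on the graph, so the coefficients may be encrypted uploads.

**The problem.** Given the graph and the coupling, find the pairs $(R,K)$ for which a realization exists.

## 4 The Encrypted Cycle

The proofs of this section and the next two are in Appendix A.

### 4.1 What a cycle can read

**Lemma 4.1 (Reach).** *A realization with $R$ rotations and $K$ keys satisfies $R\ge b$ and*
$$
\Gamma(r)\le\Bigl(1+\frac{Rr}{K}\Bigr)^{K}\qquad\text{for all } r\ge1. \tag{1}
$$

### 4.2 Layouts from walks

A *walk* is a two-sided sequence $\omega=(v_t)$ with $v_{t+1}\in N[v_t]$. Its index runs against time. Cycle $k$ starts from the layout of index $t=-k$, so a circuit takes layout $t+1$ to layout $t$, and a copy of $v_t$ reads a copy of $v_{t+1}$.

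Let $q=2^R$ and $L\ge4$. A *code* assigns digits $g_s\in\{0,\dots,q-1\}$ to every walk, with three properties.

- **(C1)** The digit $g_s$ depends only on the vertices with indices from $L\lfloor s/L\rfloor$ to $s+1$, by a rule of period $L$.
- **(C2)** No two consecutive digits both equal $q-1$.
- **(C3)** The index $t$ and the digits $g_{t-L+3},\dots,g_{t-1}$ determine $v_t$. Together with $v_{t+1}$ they determine $g_t$, and different $v_{t+1}$ give different $g_t$.

**Lemma 4.2 (From a code to a cycle).** *A code gives a realization of every separable coupling with $n=q^L$ entries and period $L$. Each cycle evaluates one entrywise polynomial, at $d_0$ levels, and then performs $R$ steps $z\leftarrow z+\mathrm{rot}_s z$. The offsets are the $RL$ powers of two below $n$.*

The index of an entry, written in base $q$, is a circular buffer of the latest digits. One addition overwrites the oldest digit, and (C2) stops the carry before it destroys anything needed.

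**Theorem 4.3 (The count to within one).** *Every separable coupling has a realization with $b+1$ rotations and $d_0$ levels per cycle. It has period $6\mu$, at most $6\mu(b+1)$ keys and fewer than $(2M)^{6(b+1)}$ entries. No realization has fewer than $b$ rotations.*

The extra rotation spells out, one bit at a time, the name of a recent vertex of the walk. This allows the older history to be forgotten.

**Theorem 4.4 (Nearly linear size).** *For every $R\ge2b+2$, every separable coupling has a realization with $R$ rotations and $d_0$ levels per cycle, $\log n$ keys, and*
$$
n\le 2^{4R}\,(18M)^{R/(R-2b-1)} .
$$

**Remark 4.5 (Nonlinear edge functions).** The coupling of [1] has the form $f_v(x_v)+\sum_w c_{vw}\varphi(x_w-x_v)$, with $\varphi$ of degree $d_\varphi$. It costs at most $2d_\varphi$ further rotations, and further levels that depend only on the degrees.

To see this, interleave at least $d_\varphi+1$ vectors, a power of two in number, and scale the offsets accordingly. Copy lane $0$ into lanes $1,\dots,d_\varphi$ with $d_\varphi$ masked rotations. One pass of Lemma 4.2 produces $x_v$ in lane $0$ and $\sum_w c_{vw}x_w^j$ in lane $j$. Another $d_\varphi$ rotations align these values, and the binomial expansion of $\varphi$ finishes entrywise.

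### 4.3 The library's layout

Call a layout *plain* if, for some divisor $B\le2^M$ of $n$, the label of an occupied entry and its residue modulo $B$ determine each other. This covers one copy per agent and the library's periodic copies, under every ordering of the agents.

**Theorem 4.6 (Plain layouts).** *For all but a vanishing fraction of the cubic graphs on $M$ labelled vertices, every circuit that computes one cycle from a plain layout has more than $(\log M)/12$ rotations, whatever its output layout.*

The order $\log M$ is attained by [6]. For separable couplings on the same graphs, Theorem 4.3 uses three rotations.

## 5 Error Guarantee

Encryption errors make the copies of an agent disagree. The ciphertext therefore has modes that the fleet's model does not describe. In the layouts of Lemma 4.2 these modes die out in finite time.

**Proposition 5.1 (Agreement of the copies).** *Let a separable $F$ map a box $Q=\prod_vQ_v$ into itself and be $\gamma$-Lipschitz there in the maximum norm. Run a realization of Lemma 4.2. Suppose each cycle adds an error of at most $\alpha$ to each occupied entry, and the copies of $v$ stay in $Q_v$. Then there are $y(k)\in Q$, for $k\ge2L$, such that*
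$$
\|y(k+1)-F(y(k))\|_\infty\le\gamma^{2L}\alpha ,
$$
*and every copy of $v$ at cycle $k$ is within $\alpha\sum_{j<2L}\gamma^j$ of $y_v(k)$.*

The sequence $y$ is the exact recursion with a bounded additive input, which a contraction certificate in any norm absorbs. In Theorems 4.3 and 4.4, $L=O(\log M)$. The factor $\gamma^{2L}$ is therefore at most one when $\gamma\le1$, and polynomial in $M$ for fixed $\gamma>1$.

## 6 The Design Rule

The constructions above spend keys to save rotations. Condition (1) limits this exchange, and up to constants it is the only limit.

**Theorem 6.1 (Rotations and keys).** *Let positive integers $R$ and $K$ satisfy (1). Then every coupling on the graph, separable or not, has a realization with at most $1200R$ rotations per cycle, $312K$ keys and $d_0+3$ levels per cycle. Its number of entries and its period are at most $M^C$ for an absolute constant $C$. If $K\le R$, it can be taken stationary.*

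The constants are not optimized. The proof follows the walk with a slowly moving point of $\mathbb Z^{O(K)}$. At each time scale, the point records a recent vertex relative to the vertex recorded at the next scale. Giving each scale its own coordinates would multiply the cost by the number of scales. Instead all scales share the same coordinates. Each scale follows the motion of the one above it, and stops at the nearest point that displays its own digit.

**Corollary 6.2 (One repeated circuit).** *The least number of rotations of a stationary realization is at least $\rho$ and at most an absolute constant times $\rho$.*

**Corollary 6.3 (Grids with copies).** *There are nonempty, pairwise disjoint, finite sets $S_v\subset\mathbb Z^{37\lceil\rho\rceil+2}$ such that, whenever $v$ and $w$ are adjacent, every point of $S_v$ is at $\ell_\infty$ distance one from a point of $S_w$.*

If each $S_v$ must be a single point, some graphs need dimension $\Omega(\rho\log\rho)$ [14].

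## 7 Evaluation

We evaluate the bounds on the graph families of [1]. The diagonal method takes a number of rotations proportional to the number of offsets. The periodic optimum for a separable coupling is $b$ or $b+1$.

| Graph | Offsets in [1] | Stationary optimum | $b$ |
|---|---|---|---|
| Ring | $1$ | $\Theta(1)$ | $2$ |
| $c$-nearest ring | $c$ | $\Theta(\log(2c+1))$ | $\lceil\log(2c+1)\rceil$ |
| Torus | $3$ | $\Theta(1)$ | $3$ |
| Hypercube | $\log M$ | $\Theta(\log M/\log\log M)$ | $\lceil\log(1+\log M)\rceil$ |
| Complete | $\lfloor M/2\rfloor$ | $\Theta(\log M)$ | $\lceil\log M\rceil$ |

The rings and the torus have $\Gamma(r)\le2cr+1$ and $\Gamma(r)\le(2r+1)^2$. For every graph, splitting at $r=\sqrt\mu$ gives
$$
\rho\le\max\{b\sqrt\mu,\;2\mu/\log\mu\}.
$$
Taking $r$ equal to the diameter gives the matching lower bound for the hypercube and for bounded-degree expanders.

Every bounded-degree graph thus has a stationary realization with $O(\log M/\log\log M)$ rotations. Asymptotically this is below the bound of Theorem 4.6 for plain layouts. On bounded-degree expanders, (1) also shows that a constant number of rotations forces $\Omega(\log M)$ keys. The key count of Theorem 4.3 therefore has the optimal order there.

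These are counts of operations, and the time of a rotation grows with $n$. At the sixteen agents of [1], each of our constructions exceeds the 65,536 entries available. We have not implemented them.

## 8 Conclusion

Cyclic diagonals price one particular layout. When copies may be placed freely, the degree of the graph fixes the rotations of a separable coupling to within one. For all pairwise polynomial couplings, the growth of the balls fixes the exchange between rotations and keys up to constants.

The number of entries is the remaining resource. We do not know whether $M^{1+\varepsilon}$ entries force $\Omega(1/\varepsilon)$ rotations on some cubic graphs, which would match Theorem 4.4.

## References

1. S. S. Damera, M. Charitidou, A. Zoulkarni and J. S. Baras. Control and cryptosystem co-design for encrypted nonlinear multi-agent coordination. arXiv:2606.07375, 2026.
2. J. H. Cheon, A. Kim, M. Kim and Y. Song. Homomorphic encryption for arithmetic of approximate numbers. ASIACRYPT, 2017.
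3. S. Halevi and V. Shoup. Algorithms in HElib. CRYPTO, 2014.
4. S. Halevi and V. Shoup. Faster homomorphic linear transformations in HElib. CRYPTO, 2018.
5. K. Mutluergil, D. Elbek, K. Kaya and E. Savaş. Diagonal packing for efficient homomorphic sparse matrix-vector multiplication. arXiv:2604.04683, 2026.
6. C. Gentry, S. Halevi and N. P. Smart. Fully homomorphic encryption with polylog overhead. EUROCRYPT, 2012.
7. A. Bkakria, M.-D. Mbodj, M. Omar and R. Yaich. Rotation-optimal noncommutative prefix scans in bit-reversed homomorphic layouts. arXiv:2607.03631, 2026.
8. S. Jung et al. Computationally efficient nonlinear encrypted dynamic control with fully homomorphic encryption. arXiv:2612.06742, 2026.
9. J. H. Cheon and J. Lee. Encrypted fixed-point multiplication in quasilinear complexity. arXiv:2611.32157, 2026.
10. F. Meyer auf der Heide. Efficient simulations among several models of parallel computers. *SIAM Journal on Computing* 15(1), 1986.
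11. R. Koch, F. T. Leighton, B. Maggs, S. Rao, A. Rosenberg and E. Schwabe. Work-preserving emulations of fixed-connection networks. *Journal of the ACM* 44(1), 1997.
12. A. Jiang, M. Langberg, M. Schwartz and J. Bruck. Trajectory codes for flash memory. *IEEE Transactions on Information Theory* 59(7), 2013.
13. N. Linial, E. London and Y. Rabinovich. The geometry of graphs and some of its algorithmic applications. *Combinatorica* 15(2), 1995.
14. R. Krauthgamer and J. R. Lee. The intrinsic dimensionality of graphs. *Combinatorica* 27(5), 2007.
15. N. Alon and J. H. Spencer. *The Probabilistic Method*, 4th edition. Wiley, 2016.
16. N. C. Wormald. Models of random regular graphs. *Surveys in Combinatorics*, 1999.

## Appendix A. Proofs

### A.1 The cycle

**Proof of Lemma 4.1.** Let a circuit have rotation gates with offsets $s_1,\dots,s_R$. A path through the circuit meets each gate at most once. Output entry $p$ therefore depends only on the input entries $p+\sum_{i\in I}s_i$, for $I\subseteq\{1,\dots,R\}$.

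Suppose $p$ is labelled $v$, and let $w\in N[v]$. One of these input entries is labelled $w$. Otherwise, with the unoccupied entries set to zero, the output would not depend on $x_w$. Hence $D+1\le2^R$.

Now repeat this argument over $r$ consecutive cycles. Let $\sigma_1,\dots,\sigma_K$ be the distinct offsets, and let $\sigma_i$ be used $n_i$ times, so that $\sum_in_i\le Rr$. Every agent within distance $r$ of $v$ labels an entry $p+\sum_i j_i\sigma_i$ of the earliest layout, with $0\le j_i\le n_i$. There are at most $\prod_i(1+n_i)$ such entries. The inequality of the arithmetic and geometric means gives (1). ∎

**Proof of Lemma 4.2.** Write $t=t_0+i$, with $t_0$ a multiple of $L$ and $0\le i<L$. For a walk $\omega$, put
$$
A=\sum_{j<L}g_{t_0-L+j}\,q^j,\qquad A'=\sum_{j<L}g_{t_0+j}\,q^j,
$$
$$
p_t(\omega)=A+\bigl((A'-A)\bmod q^i\bigr)\in\mathbb Z_n .
$$
This position depends only on the digits $g_s$ with $t_0-L\le s<t$. By (C1), it depends only on $v_{t-2L},\dots,v_t$. At $i=L$ the same formula gives $A'=p_{t_0+L}(\omega)$, so it also describes the last step of a period.

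Call $W=\{p_t(\omega)+\delta q^i:0\le\delta<q\}$ the *window* of $p_t(\omega)$. Its elements are $A+y$, with $0\le y<q^{i+1}$ and $y\equiv A'-A\pmod{q^i}$. Their base-$q$ digits are as follows.

- The digits below position $i$ are those of $A'$.
- Digit $i$ takes each value exactly once in $W$. The element with value $g_t$ is $p_{t+1}(\omega)$.
- The digits from position $i+3$ on are those of $A$. Indeed, the carry into position $i+1$ is at most one, and by (C2) it stops at $i+1$ or $i+2$.

Every element of $W$ thus displays $g_{t-L+3},\dots,g_{t-1}$, at positions fixed by $t$. The entry $p_{t+1}(\omega)$ also displays $g_t$, so by (C3) it determines the pair $(v_t,v_{t+1})$. Label it $v_{t+1}$ in layout $t+1$. These layouts have period $L$, and constant walks show that every agent appears.

For $w\in N[v_t]$, let $\omega^w$ agree with $\omega$ up to index $t$ and then stay at $w$. The entries $p_{t+1}(\omega^w)$ are distinct elements of $W$. We claim that they are its only occupied elements in layout $t+1$.

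Let $p_{t+1}(\omega')\in W$. This entry also lies in the window of $p_t(\omega')$, so the two walks share $g_{t-L+3},\dots,g_{t-1}$. By (C3), $v'_t=v_t$ and $g_t(\omega')=g_t(\omega^w)$ for $w=v'_{t+1}$. Only one element of $W$ has that digit at position $i$. Hence $p_{t+1}(\omega')=p_{t+1}(\omega^w)$, as claimed.

The circuit applies $f_{vw}$ at each occupied entry with pair $(v,w)$, and the zero polynomial elsewhere. It then applies
$$
\prod_{j=0}^{R-1}\bigl(1+\mathrm{rot}_{2^jq^i}\bigr),
$$
which sums every window. By the claim, entry $p_t(\omega)$ receives $F_{v_t}(x)$. ∎

**Proof of Theorem 4.3.** The lower bound is Lemma 4.1. For the upper bound, give each agent a distinct $\mu$-bit name, and number the members $w$ of $N[v]$ by distinct labels $a(v,w)\in\{0,\dots,2^b-1\}$. Take $R=b+1$, $L=6\mu$ and
$$
g_s=a(v_s,v_{s+1})+2^b\epsilon_s .
$$
Here $\epsilon_s=0$ for even $s$. In each frame $2\mu j\le s<2\mu(j+1)$, the bits $\epsilon_s$ at the $\mu$ odd indices spell the name of $v_{2\mu j}$.

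Property (C1) holds because a period consists of three frames. Property (C2) holds because the even digits are below $2^b$.

For (C3), let $j=\lfloor t/(2\mu)\rfloor$. Frame $j-1$ starts at most $4\mu-1\le L-3$ steps before $t$, so its digits are available and give $v_{2\mu(j-1)}$. The labels then give every later vertex up to $v_t$. Among these is $v_{2\mu j}$, which fixes $\epsilon_t$. The rest of $g_t$ is the label of $v_{t+1}$. Lemma 4.2 applies, and $2^\mu<2M$ gives the size. ∎

**Proof of Theorem 4.4.** Put $m=\lceil\log(18M)/(R-2b-1)\rceil$ and $L=m+3$. For $s\in\mathbb Z_L$ and each agent $v$, draw $\theta_s(v)$ independently and uniformly from $\{0,\dots,2^{R-b}-2\}$. With the labels above, set
$$
g_s=a(v_s,v_{s+1})+2^b\theta_s(v_s).
$$
Property (C1) is immediate, and no digit equals $q-1$. For (C3), it suffices that the $m$ digits before $t$ determine $v_t$.

Fix $t$ modulo $L$. Take two walks on the indices $t-m,\dots,t$ with the same labels and different last vertices. They differ at every index, because walks with the same labels stay together once they meet. Call it a bad event that their digits agree. Its probability is
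$$
(2^{R-b}-1)^{-m}\le\bigl(\tfrac34\,2^{R-b}\bigr)^{-m}.
$$

A given variable $\theta_s(v)$ occurs in at most $m\,2^{bm}M$ events. The three factors count its place in the walk, the walk through it, and the start of the other walk. Each event involves $2m$ variables, so it shares a variable with at most $2m^22^{bm}M$ events, itself included.

The Lovász local lemma [15] states that all bad events can be avoided if $\mathrm e$ times this count times the probability is at most one. Since $m^2\le3.3\,(3/2)^m$, that product is at most
$$
18M\,2^{-(R-2b-1)m}\le1 .
$$
A code therefore exists. Lemma 4.2 gives $n=2^{R(m+3)}$, which satisfies the stated bound. ∎

**Proof of Theorem 4.6.** Let $R=\lfloor(\log M)/12\rfloor$, padding the circuit with zero offsets if necessary. Let $\pi(v)\in\mathbb Z_B$ be the residue of agent $v$. By the proof of Lemma 4.1, an output labelled $v$ reads copies of $v$ and of each neighbour $w$. Hence
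$$
\pi(w)-\pi(v)=\sum_i\eta_is_i\quad\text{for some }\eta\in\{-1,0,1\}^R .
$$

A connected cubic graph is then determined up to isomorphism by $B$, the offsets modulo $B$, and the three vectors $\eta$ of each vertex, listed in breadth-first order. Indeed, $\pi$ is injective, so the residues show when an edge returns to a vertex already seen.

There are at most $M+1$ choices of $B$, at most $2^{RM}$ choices of offsets, and at most $27^{RM}$ lists. The number of labelled connected graphs that admit such a circuit is thus at most
$$
M!\,(M+1)\,54^{RM}\le(M+1)\,M^{1.48M}.
$$
There are $M^{3M/2}\mathrm e^{O(M)}$ labelled cubic graphs for even $M$, and almost all are connected [16]. ∎

**Proof of Proposition 5.1.** Even when the copies disagree, an exact cycle puts at $p_t(\omega)$ the value of $F_{v_t}$ on the entries $p_{t+1}(\omega^w)$. It therefore keeps the copies of $v$ in $Q_v$, and it is $\gamma$-Lipschitz on the occupied entries.

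Unroll $2L$ exact cycles. The value at $p_t(\omega)$ is a function, fixed by $v_t$, of the inputs at $p_{t+2L}$ over all continuations of the walk. Those positions depend only on $v_t,\dots,v_{t+2L}$. All copies of an agent therefore agree after $2L$ exact cycles, whatever the input.

Let $y(k)$ be the state obtained by running $2L$ exact cycles from the actual vector of cycle $k-2L$. Summing the $2L$ propagated errors gives the bound on the copies. The states $y(k+1)$ and $F(y(k))$ result from the same $2L$ exact cycles, applied to two vectors that differ by at most $\alpha$ on the occupied entries. This gives the other bound. ∎

### A.2 The design rule

A *tracker* assigns to each walk positions $p_t(\omega)$ in a box of $\mathbb Z^d$ whose sides are powers of two. It has three properties.

- **(T1)** The position $p_t$ depends only on $(v_s)_{s\le t}$, by a rule of period $P$.
- **(T2)** The index $t$ and the position $p_t$ determine $v_t$.
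- **(T3)** The coordinates are partitioned into *channels* $\kappa$ with integer speeds $\nu_\kappa\ge1$. From $t$ to $t+1$, only one coordinate $i(\kappa,t)$ of each channel may change, and by at most $\nu_\kappa$. The schedule $i(\kappa,t)$ has period $P$ and does not depend on the walk.

**Lemma A.1 (From a tracker to a cycle).** *A tracker gives a realization of every coupling with $8\sum_\kappa\nu_\kappa$ rotations, $4d$ keys and $d_0+3$ levels. The number of entries is at most the volume of the box times $\prod_\kappa4\nu_\kappa$.*

*If every channel is one coordinate and $P$ is a power of two, the realization can be made stationary. This takes one more rotation, one more key and $P$ times as many entries.*

*Proof.* Translate the box to $\prod_i[0,L_i)$. Let $\Lambda_\kappa$ be the least power of two above $2\nu_\kappa$, and put
$$
\lambda_\kappa=\prod_{\kappa'<\kappa}\Lambda_{\kappa'},\qquad \Lambda=\prod_\kappa\Lambda_\kappa,\qquad s_i=\Lambda\prod_{i'<i}L_{i'},\qquad n=\Lambda\prod_iL_i .
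$$
Write $\langle p,y\rangle=\sum_ip_is_i+\sum_\kappa y_\kappa\lambda_\kappa$. If $|y_\kappa|\le2\nu_\kappa$ for all $\kappa$, then $\Lambda$ divides $\sum_\kappa y_\kappa\lambda_\kappa$ only when $y=0$. In particular, the indices $\langle p,y\rangle$ with $p$ in the box and $|y_\kappa|\le\nu_\kappa$ are distinct modulo $n$.

Layout $t$ labels $\langle p_t(\omega),0\rangle$ with $v_t$. For each occupied $p$, with label $v$, fix a walk that reaches it. Continuing that walk to $w\in N[v]$ moves the scheduled coordinates by a vector $y(p,w)$. By (T2), these vectors are distinct for distinct $w$. Define
$$
G=\prod_\kappa\sum_{|j|\le\nu_\kappa}\mathrm{rot}_{j(s_{i(\kappa,t)}-\lambda_\kappa)},\qquad S=\prod_\kappa\sum_{|j|\le\nu_\kappa}\mathrm{rot}_{j\lambda_\kappa}.
$$
Each factor takes $2\nu_\kappa$ chained rotations and two keys.

Suppose $z$ is supported on multiples of $\Lambda$, and $|y_\kappa|\le\nu_\kappa$. The divisibility property leaves one term in each sum:
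$$
(Gz)[\langle p,y\rangle]=z[\langle p+y,0\rangle],\qquad (Sz)[\langle p,y\rangle]=z[\langle p,0\rangle].
$$
Here $p+y$ means that $y$ is added on the scheduled coordinates. For arbitrary $z$, we have $(Sz)[\langle p,0\rangle]=\sum_yz[\langle p,y\rangle]$.

The circuit has three steps.

1. Mask the input to its occupied entries and apply $G$. Entry $\langle p,y(p,w)\rangle$ now holds $x_w$.
2. In a second vector, keep only the entries $\langle p,y(p,v)\rangle$ of this result. Apply $S$, keep only the entries $\langle p,0\rangle$, and apply $S$ again. Every entry $\langle p,y\rangle$ of this vector holds $x_v$.
3. Evaluate $f_{vw}$ on the two vectors at $\langle p,y(p,w)\rangle$, and zero elsewhere. Apply $S$.

Entry $\langle p,0\rangle$ then holds $F_v(x)$. The circuit uses four operators and three masks. It needs two keys per coordinate and two per channel.

In the stationary case, $G$ does not depend on $t$. Work in $\mathbb Z_{nP}$, place layout $t$ at the indices $\langle p,0\rangle+tn$, and follow $G$ by $\mathrm{rot}_n$. All $P$ circuits then run at once, and the union of the layouts is taken to itself. ∎

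**Lemma A.2 (Sharing coordinates among scales).** *Let $\nu\ge2$ be a power of two, and suppose $\Gamma(r)\le(\nu r)^K$ for all $r\ge1$. Then there is a tracker with $18K$ coordinates of speed $1$ and $19K$ coordinates of speed $\nu-1$, each its own channel. Its period is a power of two. Its period and volume are $(M\nu^K)^{O(1)}$.*

*Proof. Scales and colours.* Put
$$
\beta_0=\nu^4\ge16,\qquad \beta_{j+1}=\beta_j^2,\qquad \tau_j=\beta_j^4 .
$$
Let $J$ be the least index with $\beta_J^{9K}\ge M$. Greedy colouring with $\Gamma(r)$ colours separates all distinct agents within distance $r$ of each other. We have
$$
\Gamma(4\tau_{j+1})\le(4\nu\beta_j^8)^K\le\beta_j^{9K},\qquad \Gamma(4\tau_0)\le(4\nu^{17})^K\le\nu^{19K}.
$$
So for $j<J$ there is a colouring $\chi_j$ with values in $\{0,\dots,\beta_j-1\}^{9K}$ that separates agents within distance $4\tau_{j+1}$. Take $\chi_J$ injective, with values in $\{0,\dots,\beta_J-1\}^{9K}$. There is also a colouring $\chi_*$ with values in $\{0,\dots,\nu-1\}^{19K}$ that separates agents within distance $4\tau_0$.

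*The motion.* The position consists of $\chi_*(v_t)$ and two banks of $9K$ coordinates. Fix a bank $c\in\{0,1\}$ and one of its coordinates $i$. We define real functions $h_j$ from the top down, starting with $h_{J+1}=0$.

For each $k\equiv c\pmod2$, choose a *target* at time $s=(k-1)\tau_j$. It is the point of
$$
\beta_j^2\,\chi_j(v_s)_i+\beta_j^3\,\mathbb Z
$$
nearest to $h_{j+1}(s)$, with ties broken downward. Let $h_j$ equal this target on $[k\tau_j,(k+1)\tau_j]$, and interpolate linearly between these intervals.

The coordinate at time $t$ is $\lfloor h_0(t)\rfloor$. Each target is chosen when the motion towards it starts, so (T1) holds with period $2\tau_J$.

*Speed.* We show by downward induction that $h_j$ is $(2/\beta_j)$-Lipschitz. Consecutive targets are chosen $2\tau_j$ apart, so they differ by at most $\beta_j^3+2\tau_j\cdot2/\beta_j^2$. The slope of $h_j$ is therefore at most
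$$
\frac1{\beta_j}+\frac4{\beta_j^2}\le\frac2{\beta_j}.
$$
In particular, $\lfloor h_0\rfloor$ changes by at most one per step. This gives (T3).

*Distance between scales.* The value $h_j(t)$ is a convex combination of targets chosen within the last $3\tau_j$ steps. Hence
$$
|h_j(t)-h_{j+1}(t)|\le\tfrac12\beta_j^3+6\beta_j^2\le\beta_j^3 .
$$
For $j\ge1$ we have $\sum_{l<j}\beta_l^3\le2\beta_{j-1}^3\le\beta_j^2/8$. It follows that, for every $0\le j\le J$,
$$
\bigl|\lfloor h_0(t)\rfloor-h_j(t)\bigr|\le1+\beta_j^2/8<\beta_j^2/2 . \tag{2}
$$

*Decoding.* For each scale $j$, let $k=\lfloor t/\tau_j\rfloor$ and $u_j=v_{(k-1)\tau_j}$. In bank $k\bmod2$, the function $h_j$ is at its target, which is a multiple of $\beta_j^2$. By (2), rounding the position recovers that target. It therefore gives $\chi_j(u_j)$.

The colour $\chi_J(u_J)$ determines $u_J$. For $j<J$, both $u_j$ and $u_{j+1}$ were visited within the last $2\tau_{j+1}$ steps. So $u_j$ lies in the ball of radius $2\tau_{j+1}$ around $u_{j+1}$, on which $\chi_j$ is injective. This determines $u_{J-1},\dots,u_0$ in turn. In the same way, $u_0$ and $\chi_*(v_t)$ determine $v_t$, which is (T2).

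*Size.* Since $|h_0|\le2\beta_J^3$, a side of $\beta_J^4$ suffices for each bank coordinate. The volume is $\beta_J^{72K}\nu^{19K}$. By the choice of $J$, we have $\beta_J^{9K}\le\max\{\nu^{36K},M^2\}$, which bounds the volume and the period. ∎

**Proof of Theorem 6.1.** Put $K'=\min\{K,\mu\}$.

*Case $K'\le R$.* Let $\nu\ge2$ be the least power of two with $\Gamma(r)\le(\nu r)^{K'}$ for all $r\ge1$. If $K'=\mu$, then $\nu=2$. Otherwise $K'=K\le R$, and (1) gives $\nu\le4R/K$. In both cases $K'\nu\le4R$.

By minimality, either $\nu=2$ or $(\nu/2)^{K'}<M$. Hence $\nu^{K'}\le2M^2$. Lemmas A.2 and A.1 give a stationary realization of size polynomial in $M$. It has at most $152K'\nu\le608R$ rotations and $149K$ keys.

*Case $K'>R$.* Put $T=\lfloor K'/R\rfloor\ge K'/(2R)$. Then $\Gamma(Tr)\le(2r)^{K'}$ for all $r\ge1$. This follows from (1) if $K'=K$, and from $M\le2^\mu$ otherwise.

Apply Lemma A.2, with $\nu=2$, to the graph that joins agents at distance at most $T$. The sequence $(v_{jT})_j$ is a walk of that graph. Let $z_j\in\mathbb Z^d$ be its positions, where $d=37K'$ and every speed is one.

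We build a tracker for the original graph from two registers and a buffer.

- Between times $jT$ and $(j+1)T$, register $j\bmod2$ changes from $z_{j-2}$ to $z_j$. It updates at most $\lceil d/T\rceil\le74R$ consecutive coordinates per step, each by at most two. The other register holds $z_{j-1}$. The channel of a coordinate is its index modulo $\lceil d/T\rceil$.
- The buffer has $2T$ cells of $b$ binary coordinates. Step $t$ writes $a(v_t,v_{t+1})$ into cell $t\bmod2T$. This takes $b$ channels of speed one. By (1), $D+1\le\mathrm e^R$, so $b\le2R$.

For $jT\le t<(j+1)T$, the resting register determines $v_{(j-1)T}$. The buffer holds every label since then, so it determines $v_t$. Properties (T1) and (T3) hold by construction.

The speeds sum to at most $150R$, and the dimension is at most $2d+2Tb\le78K'$. Lemma A.1 gives $1200R$ rotations and $312K$ keys. Since $R<K'\le\mu$, the size and the period are polynomial in $M$. ∎

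**Proof of Corollary 6.2.** A stationary realization with $R$ rotations has at most $R$ keys. Condition (1) with $K=R$ reads $\Gamma(r)\le(1+r)^R$, that is, $R\ge\rho$. Conversely, apply Theorem 6.1 with $R=K=\lceil\rho\rceil$, and note that $\rho\ge1$. ∎

**Proof of Corollary 6.3.** Apply Lemma A.2 with $\nu=2$ and $K=\lceil\rho\rceil$, so that every speed is one. Append two coordinates that traverse a cycle of even length $P$ in $\mathbb Z^2$, and so record $t\bmod P$. Let $S_v$ be the set of extended positions with $v_t=v$. Constant walks show that these sets are nonempty, and (T2) shows that they are disjoint. Continuing a walk from $v$ to a neighbour $w$ gives the required point of $S_w$. ∎
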